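\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Second order optimal bounds and limit laws for the true and empirical excess risks in heteroscedastic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares on a linear model of dimension $D$, from $n$ observations with random design and heteroscedastic noise. The model need not contain the regression function. The true and empirical excess risks are known to share a deterministic first order equivalent, and we determine the next order. For sub-Gaussian residuals and any model with bounded unit envelope, the relative error of this equivalent is at most of order $\sqrt{(\ln n)/D}+D/n$, for $D$ up to a constant times $n/\ln n$. This rate is optimal for both risks, and we compute the exact constants of its two terms. Both risks are asymptotically normal when $1\ll D\ll n^{4/5}$. Their centering needs a correction from $D\asymp n^{2/3}$ on and their variance from $D\asymp n^{3/4}$ on, while a Poisson component can appear at $D\asymp n^{4/5}$. Examples show that the three thresholds are sharp.

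\bigskip
\noindent\textbf{keywords:} Least squares regression, Excess risk, Misspecification, Second order expansion, Moderate deviations, Slope heuristics.
\end{abstract}

\section{Introduction}

The slope heuristics of Birg\'e and Massart \cite{BM} calibrates a penalty by estimating the smallest penalty that prevents overfitting and then doubling it. Arlot and Massart \cite{AM} traced the factor two to a property of each fixed model: the true excess risk of the estimator is close to its empirical excess risk. They proved this for histograms in heteroscedastic regression. Later developments are surveyed in \cite{Arlot}.

Saumard \cite[Theorem 2]{S12} obtained the same property for linear models with a localized basis, assuming bounded data and consistency of the estimator in sup-norm. For $(\ln n)^2\lesssim D\lesssim n/(\ln n)^2$, he showed that both risks are close to an explicit quantity $\cC/n$ with probability $1-O(n^{-\alpha})$. The relative error is $\varepsilon_n$ for the true risk and $\varepsilon_n^2$ for the empirical one, where
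\begin{equation}\label{old}
\varepsilon_n\asymp\Big(\frac{\ln n}{D}\Big)^{1/4}+\Big(\frac{D\ln n}{n}\Big)^{1/4}+\sqrt{R_n}
\end{equation}
and $R_n$ is the rate in sup-norm. Section 5.4 of \cite{S12} suggests that the second term is essentially necessary, and that the empirical risk is the better concentrated of the two. The approach was extended to strongly localized bases in \cite{NS}, to the Fourier basis in \cite{S18} and to convex models in \cite{S17}. General concentration inequalities for the empirical excess risk are given in \cite{BoM}.

Matrix concentration has since become the standard tool for least squares with random design \cite{HKZ,CDL,BCCK}. Used in the usual way, it dispenses with both the localized basis and the sup-norm consistency, and gives for the two risks the relative error
\begin{equation}\label{folk}
\sqrt{\frac{\ln n}{D}}+\sqrt{\frac{D\ln n}{n}} .
\end{equation}
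We recall the argument in Section \ref{outline} and claim no novelty for it. To our knowledge, (\ref{folk}) is the best two-sided rate available for general models, so it is our benchmark.

Finer results exist in narrower settings. In fixed dimension, second order expansions of the expected risks belong to the theory of information criteria \cite{KK}. For well-specified models satisfying a small-ball condition, Mourtada \cite{Mou} bounds the expected risk with relative error $O(D/n)$. Central limit theorems for well-specified linear regression appear in \cite{GC,LXW}. The deterministic equivalents of \cite{CM,MS} rest on concentration of quadratic forms in the features, a property that histograms, for instance, do not have.

This paper describes both risks to second order, for misspecified models whose only structure is a bound on the leverage. Our main result is a nonasymptotic stochastic expansion, which has three consequences.

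First, (\ref{old}) and (\ref{folk}) can be replaced by
\begin{equation}\label{new}
\sqrt{\frac{\ln n}{D}}+\frac Dn ,
\end{equation}
and this is optimal for each risk, already for the piecewise polynomials of \cite{S12}. In fact we find the quantiles of level $n^{-\alpha}$ with exact constants in front of both terms.

Second, the leading fluctuation of the two risks is the same random variable. For $D\geq(\ln n)^2$ their relative difference is at most of order $\sqrt{(\ln n)/n}+D/n$. Under the assumptions of \cite{S12}, they are asymptotically normal with the same variance over the whole range of dimensions.

Third, without sup-norm consistency, the bias of the estimator creates a further fluctuation, of relative size up to $(D/n)^{3/2}$. It can change the variance when $D\gtrsim n^{3/4}$ and destroy asymptotic normality when $D\gtrsim n^{4/5}$. The exponents $2/3$ and $4/5$ are familiar from chi-square approximations of likelihood ratios, without and with Bartlett correction \cite{Por,HMZX}. There they mark a failure of the centering. At $n^{4/5}$ the phenomenon here is different, since no centering and no scaling restores normality.

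Section \ref{frame} sets up the problem and Section \ref{outline} explains the method. The general results are in Section \ref{main}. Sections \ref{poly} and \ref{haar} treat the examples that establish sharpness. Section \ref{proofs} contains the proofs.

\section{Framework and notation}\label{frame}

\subsection{The least squares estimator}

We observe independent copies $\xi_i=(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)\in\mathcal X\times\R$ with law $P$, where
\[
Y=s_*(X)+\sigma(X)\varepsilon,\qquad \E[\varepsilon\mid X]=0,\qquad \E[\varepsilon^2\mid X]=1,\qquad \E Y^2<\infty .
\]
Let $P_n$ be the empirical measure and $Ks:(x,y)\mapsto(y-s(x))^2$ the contrast. The model $M$ is spanned by functions $\varphi_1,\dots,\varphi_D$ that are orthonormal in $L_2(P^X)$. We write $s_M$ for the orthogonal projection of $s_*$ onto $M$, and $s_n$ for any measurable minimizer of $P_n(Ks)$ over $M$. With $\varphi=(\varphi_1,\dots,\varphi_D)^\top$, define the kernel, the leverage and the residual by
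\[
\Pi(x,x')=\varphi(x)\cdot\varphi(x'),\qquad \ell(x)=\Pi(x,x),\qquad e=Y-s_M(X).
\]
Then $\E[e\varphi(X)]=0$, although $\E[e\mid X]$ need not vanish.

\subsection{The two excess risks}

The empirical and the true excess risks are, respectively,
\[
\cE_1=P_n(Ks_M-Ks_n),\qquad \cE_2=P(Ks_n-Ks_M)=P(s_n-s_M)^2 .
\]
Set $e_i=Y_i-s_M(X_i)$ and
\begin{gather*}
a_i=n^{-1/2}\varphi(X_i),\qquad w_i=e_ia_i,\qquad h_i=a_ia_i^\top-n^{-1}\Id,\\
W=\sum_{i=1}^nw_i,\qquad H=\sum_{i=1}^nh_i,\qquad G=\Id+H,\qquad Q=|W|^2,
\end{gather*}
where $|\cdot|$ is the Euclidean norm. The following classical identity explains the numbering of the risks.

\begin{lemma}\label{rep}
If $G$ is invertible, then $s_n$ is unique, $s_n-s_M=n^{-1/2}\varphi\cdot G^{-1}W$, and $n\cE_k=W^\top G^{-k}W$ for $k=1,2$.
\end{lemma}

\begin{proof}
For $s=s_M+n^{-1/2}\varphi\cdot\theta$, we have $nP_n(Ks_M-Ks)=2\theta\cdot W-\theta^\top G\theta$ and $nP(s-s_M)^2=|\theta|^2$. The first expression is maximal exactly at $\theta=G^{-1}W$.
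\end{proof}

\section{Outline of the method}\label{outline}

This section is informal. On the event $\Omega=\{\|H\|_\op\le1/2\}$, Lemma \ref{rep} gives $|n\cE_k-Q|\le6\|H\|_\op Q$. If $\ell\lesssim D$, the matrix Bernstein inequality bounds $\|H\|_\op$ by $\sqrt{D\ln n/n}$ up to a constant, and $Q$ has relative deviations $\sqrt{(\ln n)/D}$. This yields (\ref{folk}).

The operator norm is wasteful here, because it treats $W$ as if it were an extreme eigenvector of $H$. Instead we put
\[
U_j=H^jW,\qquad T_j=W^\top H^jW,
\]
and use the exact identities, valid on $\Omega$,
\begin{equation}\label{neumann}
\begin{aligned}
n\cE_1&=Q-T_1+T_2-T_3+U_2^\top G^{-1}U_2,\\
n\cE_2&=Q-2T_1+3T_2-4T_3+U_2^\top(4G^{-1}+G^{-2})U_2 .
\end{aligned}
\end{equation}
The last terms lie between $0$ and $12T_4$. The means of $T_1$ and $T_2$ are of order $D^2/n$, and they produce the second term of (\ref{new}).

We control the fluctuations of the $T_j$ by resampling one observation at a time, with the moment inequality of \cite{BBLM}. That inequality was applied to the empirical excess risk in \cite{BoM}. The increments involve the numbers $a_i\cdot U_j$, and this is where sup-norm consistency would be convenient. Under misspecification it can fail: $m=\E U_1$ may be nonzero, and $a_i\cdot m$ can be as large as $D^{3/2}/n$.

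The key point is that the centered quantities $a_i\cdot(U_1-m)$ stay bounded. So the only large fluctuation among $T_1,T_2,T_3$ is the part $m^\top Hm$ of $T_3$. It is a sum of independent variables, and we keep it in the expansion.

\section{Second order bounds for the excess risks}\label{main}

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] Sub-Gaussian residual: $\E[\exp(e^2/A^2)\mid X]\le2$ a.s., for some $A>0$.
\item[(\textbf{A2})] Bounded leverage: $\sup_x\ell(x)\le\Lambda$. We set $\lambda=\Lambda/n$.
\end{itemize}
The expansion uses nothing else. Note that $\Lambda\ge\E\ell(X)=D$. Define
\[
\Sigma=\E[e^2\varphi(X)\varphi(X)^\top],\qquad \cC=\tr\Sigma=\E Q,\qquad v^2=2\tr(\Sigma^2).
\]
In the notation of \cite{S12}, $\cC=D\mathcal K_{1,M}^2/4$. To state relative errors we add a normalization.
\begin{itemize}
\item[(\textbf{A3})] $\Lambda=\kappa D$ and $\cC\ge\sigma_0^2D$, for constants $\kappa,\sigma_0>0$.
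\end{itemize}
Under (\textbf{A1})--(\textbf{A3}), we have $2\sigma_0^4D\le v^2\le2A^4D$. The last assumption appears only in Theorem \ref{clt}(ii).
\begin{itemize}
\item[(\textbf{A4})] $\PP(\|s_n-s_M\|_\infty>R_n)\le n^{-4}$ for large $n$, for some sequence $R_n\to0$.
\end{itemize}
The hypotheses (H1), (H2) and (H4) of \cite{S12} (bounded data and projection, noise level bounded below, localized basis) imply (\textbf{A1})--(\textbf{A3}). Hypothesis (H5) there implies (\textbf{A4}).

\subsection{Theorems}

Let $(X',e')$ be an independent copy of $(X,e)$, and set
\begin{align*}
\cT&=\E[e^2\ell(X)^2],\\
\cS&=\E\big[e^2\,\Pi(X,X')^2\ell(X')+ee'\,\ell(X)\Pi(X,X')\ell(X')+ee'\,\Pi(X,X')^3\big],\\
B_1&=\cS-\cT,\qquad B_2=3\cS-2\cT .
\end{align*}
Define also
\[
b(x)=\frac1n\E[e\,\ell(X)\Pi(X,x)],\qquad Z=n(P_n-P)(b^2),\qquad \tau^2=\var Z .
\]
The function $-b$ is the leading bias of $s_n$ as an estimator of $s_M$, known from \cite{Mam,CKR}. It vanishes if $s_*\in M$.

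\begin{theorem}\label{expansion}
Assume \textup{(\textbf{A1})} and \textup{(\textbf{A2})}. Let $x\ge1$ satisfy $40\lambda(x+\ln n)\le1$. With probability at least $1-\exp(-x)$, the estimator $s_n$ is unique and, for $k=1,2$,
\begin{gather}
\Big|n\cE_k-Q-\frac{B_k}{n}+k^2Z\Big|\le LA^2\Big(\sqrt{\lambda x}\,(\sqrt D+x)+\lambda^2xD\Big),\label{exp1}\\
|Q-\cC|\le LA^2(\sqrt{Dx}+x),\qquad |Z|\le LA^2\lambda^{3/2}D\sqrt x,\label{exp2}
\end{gather}
where $L$ is an absolute constant. Moreover, $|B_k|\le11A^2\Lambda D$ and $\tau^2\le A^4\lambda^3D^2$.
\end{theorem}

The next statement is the one to compare with \cite[Theorem 2]{S12}.

\begin{corollary}\label{rate}
Assume \textup{(\textbf{A1})--(\textbf{A3})}. Let $\alpha>0$, $n\ge3$ and
\[
\ln n\le D\le\frac{n}{40\kappa(\alpha+2)\ln n}.
\]
There is a constant $A_0$, depending only on $\alpha$, $\kappa$ and $A/\sigma_0$, such that with probability at least $1-n^{-\alpha}$, for $k=1,2$,
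\begin{align}
\Big|\frac{n\cE_k}{\cC}-1\Big|&\le A_0\Big(\sqrt{\frac{\ln n}{D}}+\frac Dn\Big),\label{c1}\\
\Big|\frac{n\cE_k}{\cC}-1-\frac{B_k}{n\cC}\Big|&\le A_0\sqrt{\ln n}\,\Big(\frac1{\sqrt D}+\Big(\frac Dn\Big)^{3/2}\Big),\label{c2}\\
\frac{n|\cE_2-\cE_1|}{\cC}&\le A_0\Big(\sqrt{\frac{\ln n}{n}}\Big(1+\frac{\ln n}{\sqrt D}\Big)+\frac Dn\Big).\label{c3}
\end{align}
\end{corollary}

In the remaining theorems $n\to\infty$. The law $P$ and the model $M$ may depend on $n$, while $A,\kappa,\sigma_0$ are fixed. We write $u_n\ll u_n'$ for $u_n=o(u_n')$.

Section 3 of \cite{S12} poses the problem as a search for the best bounds that hold with probability $1-n^{-\alpha}$. These bounds are
\[
t_k^+=\inf\{t:\PP(\cE_k>t)\le n^{-\alpha}\},\qquad t_k^-=\sup\{t:\PP(\cE_k<t)\le n^{-\alpha}\}.
\]

\begin{theorem}\label{quantile}
Assume \textup{(\textbf{A1})--(\textbf{A3})} and $\ln n\ll D\ll n/\ln n$. For fixed $\alpha>0$ and $k=1,2$,
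\[
nt_k^\pm=\cC+\frac{B_k}{n}\pm(1+o(1))\,v\sqrt{2\alpha\ln n}+O\Big(\frac{D^2}{n}\sqrt{\frac{D\ln n}{n}}\Big).
\]
The last term is $o(D^2/n)$.
\end{theorem}

\begin{theorem}\label{clt}
Assume \textup{(\textbf{A1})--(\textbf{A3})} and $1\ll D\ll n/\ln n$. Let $k\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $D\ll n^{4/5}$, or more generally if $D^3/n^2\ll\sqrt D+\tau$, then
\begin{equation}\label{normal}
\frac{n\cE_k-\cC-B_k/n}{\sqrt{v^2+k^4\tau^2}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.
\end{equation}
\item[(ii)] If \textup{(\textbf{A4})} holds, there are deterministic $c_{k,n}$ such that $n\cE_k-c_{k,n}=Q-\cC+o_\PP(\sqrt D)$, and $(n\cE_k-c_{k,n})/v\to\mathcal N(0,1)$ in distribution.
\end{itemize}
\end{theorem}

\subsection{Comments}

By Theorem \ref{quantile}, the term $\sqrt{(\ln n)/D}$ in (\ref{c1}) describes the deviations, and the term $D/n$ describes a deterministic shift. Both occur in Proposition \ref{affine}. Once the shift is removed, (\ref{c2}) leaves a term $(D/n)^{3/2}$. Proposition \ref{spike}(i) shows that no other deterministic centering avoids it.

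Since $|B_k|\lesssim D^2$ and $\tau^2\lesssim D^5/n^3$, Theorem \ref{clt}(i) gives three regimes of asymptotic normality for $n\cE_k$. None of the ranges can be enlarged under (\textbf{A1})--(\textbf{A3}).
\begin{center}
\begin{tabular}{llll}
range & centering & variance & sharpness\\ \hline
$D\ll n^{2/3}$ & $\cC$ & $v^2$ & Proposition \ref{affine}\\
$D\ll n^{3/4}$ & $\cC+B_k/n$ & $v^2$ & Proposition \ref{spike}(i)\\
$D\ll n^{4/5}$ & $\cC+B_k/n$ & $v^2+k^4\tau^2$ & Proposition \ref{spike}(ii)
\end{tabular}
\end{center}

Theorem \ref{clt} also shows when the empirical risk concentrates better than the true one. Under the assumptions of \cite{S12}, the asymptotic variances are equal. In the setting of part (i), the ratio of the asymptotic standard deviations lies between $1$ and $4$.

If $s_*\in M$ and $\sigma$ is constant, then $\cS=\cT$, so $B_1=0$ and $B_2=\sigma^2\E\ell(X)^2$. In general the systematic gap between $n\cE_2$ and $n\cE_1$, which the factor two of the slope heuristics neglects, is $(2\cS-\cT)/n$.

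Finally, (\textbf{A1}) allows unbounded noise but, like (H1) in \cite{S12}, requires $s_*-s_M$ to be bounded. We do not classify the limit laws that arise outside the two cases of Theorem \ref{clt}.

\section{The case of histograms and piecewise polynomials}\label{poly}

For histograms on a partition $\mathcal P$, the residual is centered on each cell, so the last two terms of $\cS$ vanish. The first equals $\cT$, and
\[
B_1=0,\qquad B_2=\sum_{I\in\mathcal P}\frac{\var(Y\mid X\in I)}{P^X(I)} .
\]
For polynomials of degree one, both risks can be shifted. Let $X$ be uniform on $[0,1)$, split this interval into $J$ equal cells, and let $M$ consist of the functions that are affine on each cell, so $D=2J$. Let $u(x)\in[-1,1)$ be the rescaled position of $x$ in its cell. Take $s_*=0$ and $\sigma^2=1+u^2$, and let $\varepsilon$ be a random sign independent of $X$. This setting is covered by \cite[Section 6]{S12}.

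\begin{proposition}\label{affine}
In this model, \textup{(\textbf{A1})--(\textbf{A3})} hold and
\[
\cC=\tfrac{22}{15}D,\qquad B_1=-\tfrac{62}{525}D^2,\qquad B_2=\tfrac{814}{525}D^2 .
\]
Suppose that $\ln n\ll D\ll n/\ln n$ and that $\PP(|n\cE_k/\cC-1|>\varepsilon_n)\le n^{-\alpha}$ for $k=1$ or for $k=2$. Then $\varepsilon_n\ge c_\alpha(\sqrt{(\ln n)/D}+D/n)$ for large $n$, where $c_\alpha>0$. If $D\sim cn^{2/3}$ with $c>0$, then $(n\cE_k-\cC)/v$ has a normal limit with nonzero mean.
\end{proposition}

\section{The case of a perturbed Haar model}\label{haar}

Let $D\ge2$, $d=D-1$ and $0<\pi\le1/D$. Split $[0,1)$ into an interval $I_0$ of length $\pi$, an interval $I_-$ of length $(1-\pi)/2$, and intervals $I_1,\dots,I_d$ of length $p=(1-\pi)/(2d)$, whose union is $I_+$. For $j\geq1$, let $\psi_j$ equal $1$ and $-1$ on the two halves of $I_j$, and $0$ elsewhere. Set
\[
f=1+(\sqrt D-1)\one_{I_0},\qquad M=\mathrm{span}(f,\psi_1,\dots,\psi_d),\qquad s_*=\one_{I_+}-\one_{I_-}.
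\]
Take $X$ uniform and $Y=s_*(X)+\varepsilon$, with an independent random sign $\varepsilon$.

The functions $s_*,f,\psi_1,\dots,\psi_d$ are orthogonal. Hence $s_M=0$, $|e|\le2$, $\ell\le4D$ and $\cC\ge D$, so (\textbf{A1})--(\textbf{A3}) hold. The normalized basis is even localized in the sense of \cite{S12}, with constant $3$.

\begin{proposition}\label{spike}
Let $1\ll D\ll n/\ln n$ and $k\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $\pi=1/D$, then \textup{(\ref{normal})} holds with $v^2\sim8D$ and $\tau^2\sim D^5/(16n^3)$.
\item[(ii)] If $\pi=1/n$, there are deterministic $c_{k,n}$ such that
\[
n\cE_k-c_{k,n}=\sqrt{8D}\,\zeta_{k,n}-k^2\frac{D^3}{n^2}\,n_0+o_\PP\Big(\sqrt D+\frac{D^3}{n^2}\Big).
\]
Here $n_0$ is the number of design points in $I_0$, and $(\zeta_{k,n},n_0)$ converges in distribution to a pair of independent $\mathcal N(0,1)$ and $\mathrm{Poisson}(1)$ variables. If $\liminf D/n^{4/5}>0$, no deterministic affine normalization of $\cE_k$ converges to $\mathcal N(0,1)$.
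\end{itemize}
\end{proposition}

\section{Proofs}\label{proofs}

We first treat the examples, taking the general theorems for granted. The theorems are proved in Section \ref{pmain} from the lemmas of Section \ref{lemmas}. The published results that we use, (T1)--(T5), are stated in Section \ref{tools}.

\subsection{Proofs of Section \ref{poly}}

\begin{proof}[Proof of Proposition \ref{affine}]
On each cell use the basis $\sqrt J$, $\sqrt{3J}\,u$. Then $\Pi=J(1+3uu')$ for two points in the same cell and $\Pi=0$ otherwise, so $\ell\le2D$. The terms of $\cS$ that contain $ee'$ vanish. With $u,u'$ independent and uniform on $[-1,1]$,
\begin{align*}
\cC&=J\,\E[(1+u^2)(1+3u^2)]=\tfrac{44}{15}J,\qquad \cT=J^2\,\E[(1+u^2)(1+3u^2)^2]=\tfrac{160}{21}J^2,\\
\cS&=J^2\,\E[(1+u^2)(1+3uu')^2(1+3u'^2)]=J^2\,\E[(1+u^2)(2+\tfrac{42}5u^2)]=\tfrac{536}{75}J^2 .
\end{align*}
This gives $B_1$ and $B_2$. By Theorem \ref{quantile},
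\[
\varepsilon_n\cC\ge\max(nt_k^+-\cC,\ \cC-nt_k^-)=(1+o(1))\big(|B_k|/n+v\sqrt{2\alpha\ln n}\big).
\]
The last assertion follows from Theorem \ref{clt}(i), because $\tau=0$ and $v^2/D$ is constant.
\end{proof}

\subsection{Proofs of Section \ref{haar}}

\begin{proof}[Proof of Proposition \ref{spike}]
(i) The matrix $\Sigma$ is diagonal, with $d$ entries equal to $2$ and one entry in $[1,2]$. So $v^2\sim8D$. We have $Pf^2=1+d\pi$, and $nb$ is the projection onto $M$ of $s_*\ell=s_*/(1+d\pi)+p^{-1}\one_{I_+}$. Since $f^2=1+d\one_{I_0}$,
\[
b=\frac{d\,f}{n(1+d\pi)},\qquad \tau^2=\frac{d^6\pi(1-\pi)}{n^3(1+d\pi)^4}\sim\frac{D^5}{16n^3}.
\]
Thus $D^3/n^2\ll\tau$, and Theorem \ref{clt}(i) applies.

(ii) Let $n_j$ count the design points in $I_j$, and let $\mathcal G$ be the $\sigma$-field that records which interval contains each $X_i$. For $j\ge1$ put
\[
\omega_j=\frac{np}{n_j},\qquad R_j=\sum_i\psi_j(X_i),\qquad S_j=\sum_i\psi_j(X_i)Y_i .
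\]
As $np\gg\ln n$, Bernstein's inequality gives $\max_j|\omega_j-1|\to0$ in probability. We may therefore work on the event where all $\omega_j\le2$.

Given $\mathcal G$, the pairs $(R_j,S_j)$ are independent. Each is a sum of $n_j$ independent copies of $(\epsilon,\epsilon+\epsilon')$, where $\epsilon,\epsilon'$ are independent signs. Hence $R_j^2/n_j$, $R_jS_j/n_j$ and $S_j^2/n_j$ have conditional means $1$, $1$ and $2$, and uniformly bounded conditional moments of each order. The conditional variance of $S_j^2/n_j$ is $8-4/n_j$. Define
\[
\zeta_{k,n}=(8D)^{-1/2}\sum_{j=1}^d\omega_j^{k-1}(S_j^2/n_j-2).
\]
Lyapunov's theorem applies conditionally on $\mathcal G$. Since $n_0$ is $\mathcal G$-measurable and binomial with parameters $(n,1/n)$, the joint convergence follows.

Write $s_n=\beta f+\sum_j\beta_j\psi_j$. The normal equations give $\beta_j=(S_j-\beta R_j)/n_j$ and $\beta=u/u'$, where
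\begin{align*}
u&=\sum_if(X_i)Y_i-\sum_jR_jS_j/n_j=-d+O_\PP(\sqrt n),\\
u'&=n+dn_0-\sum_jR_j^2/n_j=n+d(n_0-1)+O_\PP(\sqrt D).
\end{align*}
Consequently
\begin{equation}\label{beta}
\beta=-\frac dn+\beta',\qquad \beta'=\frac{d^2}{n^2}(n_0-1)+O_\PP\Big(\frac{d^3}{n^3}+\frac1{\sqrt n}\Big).
\end{equation}
Now $n\cE_1=nP_ns_n^2=\sum_jS_j^2/n_j+\beta u$, and $\beta u=-d\beta+o_\PP(\sqrt D)$. With (\ref{beta}), this proves the expansion for $k=1$.

For $k=2$ we have
\[
n\cE_2=(n+d)\beta^2+\sum_j\omega_j(S_j-\beta R_j)^2/n_j .
\]
On our event, $\sum_j\omega_j$ equals $F=\sum_jnp/\max(n_j,np/2)$. Changing one observation changes $F$ by at most $8/(np)$, so $\var F=O(D^2/n)$ by (T1). Also $\mu=\E F\sim d$ by bounded convergence. Therefore $\sum_j\omega_jR_jS_j/n_j$ and $\sum_j\omega_jR_j^2/n_j$ both equal $\mu+O_\PP(\sqrt D)$, and
\[
n\cE_2=2\mu+\sqrt{8D}\,\zeta_{2,n}-2\mu\beta+(n+d+\mu)\beta^2+o_\PP(\sqrt D).
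\]
The two terms containing $\beta$ add up to a deterministic number plus $-(4+o(1))d\beta'+(1+o(1))n\beta'^2$. Since $n\beta'^2=O_\PP(1+d^4/n^3)$, the expansion follows from (\ref{beta}).

If $\liminf D/n^{4/5}>0$, divide the expansion by $k^2D^3/n^2$. Along a subsequence, the limit is a centered, possibly degenerate, Gaussian variable minus an independent Poisson variable. Its third cumulant is $-1$, so the convergence of types theorem excludes a normal limit under any other normalization.
\end{proof}

\subsection{Proofs of Section \ref{main}}\label{pmain}

By scaling we take $A=1$. Then $\E[e^2\mid X]\le1$ and $\|\Sigma\|_\op\le1$. In all the statements we may assume $\lambda\le1$, so $1/n\le D/n\le\lambda\le1$. For a random variable or vector $F$, put $\|F\|_q=(\E|F|^q)^{1/q}$.

Fix a constant $c_0$. We call an order $q\ge2$ \emph{admissible} if $\lambda(q+\ln n)\le c_0$, and $\lesssim$ hides factors that depend only on $c_0$. Since $c_0$ is arbitrary, a bound proved for all admissible orders can also be used at any fixed multiple of $q$ or of $q+\ln n$. We do so without comment when applying H\"older's inequality. Set
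\[
r=r(q)=\sqrt\lambda\,(\sqrt D+q).
\]

We have $|a_i|^2\le\lambda$, $n\E[a_1a_1^\top]=\Id$, $\E w_i=0$, $\E h_i=0$ and
\begin{equation}\label{hfacts}
\|h_i\|_\op\le\lambda,\qquad n\E h_1^2=n\E[|a_1|^2a_1a_1^\top]-n^{-1}\Id\preceq\lambda\,\Id,\qquad h_iw_i=(|a_i|^2-n^{-1})w_i .
\end{equation}
For a real variable $g$, testing against unit vectors and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|n\E[gw_1]|^2\le n\E g^2 .
\end{equation}
Thus the vectors $m_s=n\E[|a_1|^{2s}w_1]$ satisfy
\begin{equation}\label{ms}
m_0=0,\qquad |m_s|^2\le\lambda^{2s-1}D\quad(s\ge1).
\end{equation}
Put $m=m_1=\E U_1$ and $V=U_1-m$. Then $b(X_i)=a_i\cdot m$, so
\[
Z=m^\top Hm=\sum_{j=1}^nz_j,\qquad z_j=m^\top h_jm,\qquad |z_j|\le\lambda^2D,\qquad \tau^2\le\lambda|m|^4\le\lambda^3D^2 .
\]
For $J\subset\{1,\dots,n\}$ let $W_J=\sum_{j\in J}w_j$, and abbreviate $W_{\{1,\dots,j\}}$ to $W_j$. Following Hall \cite{Hall}, we view the off-diagonal part of $Q$ as a martingale $\cM$ with predictable variation $\cV$:
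\[
\cM=\sum_{j=1}^nd_j,\qquad d_j=2w_j\cdot W_{j-1},\qquad \cV=\frac4n\sum_{j=1}^nW_{j-1}^\top\Sigma W_{j-1}.
\]

\begin{proof}[Proof of Theorem \ref{expansion}]
The identities (\ref{neumann}) follow from Lemma \ref{rep} and from
\[
\frac1{1+t}=1-t+t^2-t^3+\frac{t^4}{1+t},\qquad \frac1{(1+t)^2}=1-2t+3t^2-4t^3+\frac{t^4(5+4t)}{(1+t)^2}.
\]
Insert Lemmas \ref{means} and \ref{fluct} into (\ref{neumann}) and use $\lambda\le r$. For every admissible $q$, this gives
\begin{equation}\label{moment}
\big\|(n\cE_k-Q-B_k/n+k^2Z)\one_\Omega\big\|_q\lesssim\sqrt q\,r+\lambda^2qD .
\end{equation}
Take $q=x+2$, which is admissible with $c_0=1$. By Markov's inequality, $|F|$ exceeds $\exp(1)\|F\|_q$ with probability at most $\exp(-q)$. Apply this to the two variables in (\ref{moment}), and to $Q-\cC$ and $Z$, whose moments are bounded in Lemma \ref{fluct}. By Lemma \ref{gram},
\[
\PP(\Omega^c)\le2n\exp(-4x-4\ln n)\le\exp(-q).
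\]
Since $5\exp(-q)\le\exp(-x)$, we obtain (\ref{exp1}) and (\ref{exp2}). The bound on $B_k$ follows from Lemma \ref{means}, and the bound on $\tau$ was shown above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
Apply Theorem \ref{expansion} with $x=(\alpha+1)\ln n$ and divide by $\cC\ge\sigma_0^2D$. Since $\lambda x\le1$, we have $\lambda^2x\le\lambda^{3/2}\sqrt x\le\lambda$. Also $x\le(\alpha+1)D$. This gives (\ref{c1}) and (\ref{c2}). For (\ref{c3}), subtract the two instances of (\ref{exp1}), so that $Q$ cancels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quantile}]
Use Theorem \ref{expansion} and Lemma \ref{mart}(a) with $x=q=(\alpha+1)\ln n$. Outside an event of probability $2n^{-\alpha-1}$, the variable $F=n\cE_k-\cC-B_k/n$ satisfies $|F-\cM|\le\rho_n$, for a deterministic
\[
\rho_n=o(\sqrt{D\ln n})+O(\lambda^{3/2}D\sqrt{\ln n}).
\]
Fix $0<y<\sqrt{2\alpha}<y'$. By Lemma \ref{mart}(b), for large $n$ and either sign,
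\[
\PP(\pm F>y'v\sqrt{\ln n}+\rho_n)<n^{-\alpha}<\PP(\pm F\ge yv\sqrt{\ln n}-\rho_n).
\]
The result follows by letting $y$ and $y'$ tend to $\sqrt{2\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Here $\lambda\ln n\to0$, so $\PP(\Omega^c)$ decays faster than any power of $n$.

(i) Let $c=k^2$ and $s^2=v^2+c^2\tau^2$. By (\ref{moment}) and Lemma \ref{mart}(a) with $q=2$,
\[
n\cE_k-\cC-B_k/n=\sum_j(d_j-cz_j)+O_\PP(\sqrt{\lambda D}+\lambda^2D),
\]
and the remainder is $o_\PP(s)$ by assumption. The predictable variation of the sum is
\[
\cV+c^2\tau^2-\frac{4c}n\sum_jW_{j-1}\cdot u,\qquad u=n\E[z_1w_1].
\]
By (\ref{cs}), $\|W_{j-1}\cdot u\|_2\le|u|\le\tau$. So the variation equals $s^2+O_\PP(\sqrt D+\tau)=s^2(1+o_\PP(1))$. Finally, by Lemma \ref{vectors}(a),
\[
\sum_j\E d_j^4\lesssim\lambda\max_j\E|W_j|^4\lesssim\lambda D^2=o(s^4),\qquad \sum_j\E z_j^4\le(\lambda^2D)^2\tau^2=o(s^4).
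\]
Now (T4) gives (\ref{normal}). The same martingale argument with $c=0$ shows that $(Q-\cC)/v\to\mathcal N(0,1)$ whenever $1\ll D\ll n/\ln n$.

(ii) It suffices to show that $F=(n\cE_k-Q)\one_\Omega$ has variance $o(D)$, and to take $c_{k,n}=\cC+\E F$. We apply (T1) with $q=2$, in the resampling notation of Section \ref{lemmas}. Since $|F|\le3Q$, the events $(\Omega\cap\Omega^{(i)})^c$ contribute in total at most a constant times $n\|Q\|_4^2\,\PP(\Omega^c)^{1/2}=o(1)$.

On $\Omega\cap\Omega^{(i)}$, put $\theta_k=G^{-k}W$, $G'=G+\Delta_i$ and $y=\delta_i-\Delta_i\theta_1$. Then $W^{(i)}=G'\theta_1+y$ and $G'^{-1}\theta_1=\theta_2-G'^{-1}\Delta_i\theta_2$. Hence
\begin{align*}
n(\cE_1^{(i)}-\cE_1)&=2\theta_1\cdot\delta_i-\theta_1^\top\Delta_i\theta_1+y^\top G'^{-1}y,\\
n(\cE_2^{(i)}-\cE_2)&=2\theta_2\cdot\delta_i-2\theta_2^\top\Delta_i\theta_1-2y^\top G'^{-1}\Delta_i\theta_2+|G'^{-1}y|^2,
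\end{align*}
while $Q^{(i)}-Q=2W\cdot\delta_i+|\delta_i|^2$. Let $S=\|s_n-s_M\|_\infty\one_\Omega$. Lemma \ref{rep} gives $[\theta_1]_i\le2S$, so by (\ref{incr}),
\[
|F^{(i)}-F|\lesssim|\delta_i\cdot(\theta_k-W)|+\eta_i^2+(S+\sqrt{\lambda N})([\theta_1]_i+[\theta_2]_i).
\]
On $\Omega$ we have $|\theta_k-W|\le6|U_1|$ and $|\theta_k|\le4|W|$. Summing squares with (\ref{sums}) and using Lemmas \ref{gram} and \ref{vectors}, we get
\[
\var F\lesssim(\lambda+\|S\|_4^2)D+o(1).
\]
Since $S\le2\sqrt\lambda|W|$, assumption (\textbf{A4}) gives $\E S^4\le R_n^4+16\lambda^2\|W\|_8^4\,n^{-2}\to0$.
\end{proof}

\subsection{Technical lemmas}\label{lemmas}

We keep the conventions of Section \ref{pmain}, and $q$ is always admissible. Extend the sample to $2n$ independent observations. The quantities $W,H,U_j,T_j$ still use only the first $n$. For $i\le n$, a superscript $(i)$ means that $\xi_i$ is replaced by $\xi_{n+i}$. Define
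\begin{gather*}
\delta_i=w_{n+i}-w_i,\qquad \Delta_i=h_{n+i}-h_i,\qquad \eta_i=|w_i|+|w_{n+i}|,\\
[u]_i=|a_i\cdot u|+|a_{n+i}\cdot u|,\qquad N=1+\Big\|\sum_{i\le2n}(1+e_i^2)a_ia_i^\top\Big\|_\op .
\end{gather*}
We write $|\cdot|_p$ for the $\ell_p$ norm of a finite sequence, such as $\eta$ or $[u]$. For all $u,u'\in\R^D$, the definitions give
\begin{gather}
|u^\top\Delta_iu'|\le[u]_i[u']_i,\quad |\Delta_iu|\le\sqrt\lambda\,[u]_i,\quad \|\Delta_i\|_\op\le\lambda,\quad |\delta_i|\le\eta_i\le2\sqrt N,\label{incr}\\
\sum_{i\le n}\big([u]_i^2+(\delta_i\cdot u)^2\big)\le2N|u|^2,\qquad \sum_{i\le2n}|a_i|^4\le\lambda DN,\qquad \|H\|_\op\le N.\label{sums}
\end{gather}
The first three lemmas bound these basic objects. The next two treat the means and the fluctuations of the $T_j$, and the last one treats $\cM$.

\begin{lemma}\label{gram}
We have $\PP(\Omega^c)\le2D\exp(-1/(10\lambda))$ and
\[
\|N\|_q\lesssim1,\qquad \big\|\|H\|_\op\big\|_q\lesssim\sqrt{\lambda(q+\ln D)},\qquad \big\|\|H\|_\HS\big\|_q\lesssim\sqrt{\lambda(D+q)} .
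\]
\end{lemma}

\begin{proof}
The claims about $\Omega$ and $\|H\|_\op$ follow from (\ref{hfacts}) and the Bernstein bound in (T2), using $\lambda(q+\ln D)\lesssim1$.

Since $t\mapsto(\exp(ct)-1)/t$ increases for $c>0$, assumption (\textbf{A1}) gives
\[
\E\exp\big((1+e_1^2)a_1a_1^\top/\lambda\big)\preceq\Id+\lambda^{-1}\E\big[(\exp(1+e_1^2)-1)a_1a_1^\top\big]\preceq\Big(1+\frac{9}{2\lambda n}\Big)\Id .
\]
By (T2), $\PP(N-1\ge t)\le D\exp((9-t)/\lambda)$. Hence $\|N\|_q\lesssim1+\lambda(q+\ln D)\lesssim1$.

The variable $\|H\|_\HS^2$ has mean at most $\lambda D$, and its increments are $2\tr(H\Delta_i)+\|\Delta_i\|_\HS^2$. We have $\sum_{i\le2n}(a_i^\top Ha_i)^2\le\lambda N\|H\|_\HS^2$ and $\sum_i\|\Delta_i\|_\HS^4\le2\lambda^3DN$. By (T1), the finite number $y=\|\|H\|_\HS^2\|_q$ satisfies
\[
y\lesssim\lambda D+\sqrt{q\lambda y}+\sqrt{q\lambda^3D}.
\]
Thus $y\lesssim\lambda(D+q)$.
\end{proof}

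For a linear map $\Gamma$ from $\R^D$ to a finite-dimensional normed space $(E,|\cdot|_E)$, set
\[
\mathfrak g(\Gamma)=\E_\gamma|\Gamma\gamma|_E+\sqrt q\sup_{|u|\le1}|\Gamma u|_E,
\]
where $\gamma$ is a standard Gaussian vector.

\begin{lemma}\label{decouple}
(a) For deterministic $\Gamma$ and $J$, we have $\||\Gamma W_J|_E\|_q\lesssim\mathfrak g(\Gamma)$.

(b) For $i\le2n$, let the map $\Gamma_i$ be a bounded function of $\xi_i$. Then
\[
\Big\|\,\Big|\sum_{i\le2n,\ j\le n,\ i\ne j}\Gamma_iw_j\Big|_E\Big\|_q\lesssim\max_{I\subset\{1,\dots,2n\}}\Big\|\mathfrak g\Big(\sum_{i\in I}\Gamma_i\Big)\Big\|_q .
\]
\end{lemma}

\begin{proof}
(a) Symmetrize with independent signs $\epsilon_j$. Given the design, (T3) allows us to replace the $\epsilon_je_j$ by standard Gaussian variables $\gamma_j$. The vector $\sum_{j\in J}\gamma_ja_j$ has covariance at most $\|G\|_\op\Id$. Adding an independent Gaussian vector and using Jensen's inequality, we may replace it by $\|G\|_\op^{1/2}\gamma$. We conclude by the Gaussian bound in (T3), the inequality $\|G\|_\op\le N$ and Lemma \ref{gram}.

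(b) We use the standard decoupling by a random subset; see \cite{PG}. If $I$ is a uniformly random subset of $\{1,\dots,2n\}$, the sum equals
\[
4\,\E_I\Big[\Big(\sum_{i\in I}\Gamma_i\Big)W_{\{1,\dots,n\}\setminus I}\Big].
\]
For fixed $I$ the two factors are independent, so (a) applies conditionally on the first.
\end{proof}

\begin{lemma}\label{vectors}
(a) $\|W_J\|_q\lesssim\sqrt{D+q}$ for every $J$.

(b) Each of $|U_1|$, $|\eta|_4^2$ and $|[W]|_4^2$ has $L_q$ norm $\lesssim r$.

(c) Each of $|[W]|_\infty$ and $|[V]|_\infty$ has $L_q$ norm $\lesssim1$.
\end{lemma}

\begin{proof}
Part (a) is Lemma \ref{decouple}(a) with $\Gamma=\Id$.

(b) By (\ref{hfacts}) and the definition of $N$, the diagonal part of $U_1=\sum_{i,j}h_iw_j$ satisfies
\[
\Big|\sum_ih_iw_i\Big|^2\le N\sum_{i\le n}(|a_i|^2-n^{-1})^2\le2\lambda DN^2 .
\]
For the other part, apply Lemma \ref{decouple}(b) with $\Gamma_i=h_i\one_{i\le n}$. Each partial sum of the $h_i$ is a conditional expectation of $H$. By Jensen's inequality and Lemma \ref{gram}, the resulting bound is $\lesssim\sqrt{\lambda(D+q)}+\sqrt{\lambda q(q+\ln D)}\lesssim r$.

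Next, apply (T3), given the design, to the $\ell_4$ norm of $(\epsilon_ie_i|a_i|)_{i\le2n}$. With (\ref{sums}), this gives $\||\eta|_4\|_{2q}\lesssim(\lambda D)^{1/4}+\sqrt{\lambda q}\lesssim\sqrt r$.

Finally, let $E=\ell_4^{2n}$, and let $\Gamma_iu$ have $i$th coordinate $a_i\cdot u$ and all other coordinates zero. Then $(a_i\cdot W)_{i\le2n}=\sum_{i,j}\Gamma_iw_j$. The diagonal part has norm at most $|\eta|_4$. For every $I$,
\[
\mathfrak g\Big(\sum_{i\in I}\Gamma_i\Big)\le(3\lambda DN)^{1/4}+\sqrt q\,(\lambda N)^{1/4}.
\]
So Lemma \ref{decouple}(b) gives $\||[W]|_4\|_{2q}\lesssim\sqrt r$.

(c) Put $p=q+\ln n$, and let $u$ be deterministic with $|u|^2\le\lambda$. Lemma \ref{decouple}(a) gives $\|u\cdot W\|_p\lesssim\sqrt{p\lambda}\lesssim1$. The vector $a_{n+i}$ is independent of $W$, the vector $a_i$ is independent of $W^{(i)}$, and $|W^{(i)}-W|\le2\sqrt N$. Hence $\|[W]_i\|_p\lesssim1$. Taking the maximum over $i$ costs a factor $n^{1/p}\le\exp(1)$.

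The vector $V$ is centered, and $V^{(i)}-V=\Delta_iW+\Delta_i\delta_i+H\delta_i$. Put $N'=N^2(1+|[W]|_\infty)$, so that $\|N'\|_p\lesssim1$. By (\ref{incr}) and (\ref{sums}),
\[
|V^{(i)}-V|\lesssim N',\qquad \Big(\sum_i\big(u\cdot(V^{(i)}-V)\big)^2\Big)^{1/2}\lesssim N'|u| .
\]
By (T1), $\|u\cdot V\|_p\lesssim\sqrt{p\lambda}\lesssim1$. We finish as for $W$.
\end{proof}

\begin{lemma}\label{means}
We have $0\le\cT\le\Lambda D$, $|\cS|\le3\Lambda D$ and
\[
|\E T_1-\cT/n|+|\E T_2-\cS/n|\lesssim\lambda+\lambda^2D,\qquad |\E T_3|+\E T_4\lesssim\lambda^2D .
\]
\end{lemma}

\begin{proof}
The bounds on $\cT$ and $\cS$ follow from $|\Pi|\le\Lambda$ and $\E\Pi(X,X')^2=\E\ell(X)=D$. Let $\chi=a_1\cdot a_2$, so that $|\chi|\le\lambda$ and $n^2\E\chi^2=D$. In the expansion of $T_j$ as a multiple sum, a term has mean zero if some index occurs exactly once.

\emph{The means of $T_1$ and $T_2$.} We have $\E T_1=n\E[w_1^\top h_1w_1]=(\cT-\cC)/n$ and
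\[
\E T_2=n\E|h_1w_1|^2+n(n-1)\,\E\big[w_1^\top h_2^2w_1+w_1^\top h_1h_2w_2+w_1^\top h_2h_1w_2\big].
\]
The first term is at most $\lambda^2D$. Multiplied by $n^2$, the three expectations in the bracket equal
\[
n^2\E[e_1^2\chi^2|a_2|^2]-\cC/n,\qquad |m|^2,\qquad n^2\E[e_1e_2\chi^3],
\]
where we used $m_0=0$. Their sum is $(\cS-\cC)/n$. Since $\cC/n\le\lambda$ and $|\cS|/n^2\le3\lambda$, the first claim follows.

\emph{The mean of $T_3$.} The terms with a single distinct index contribute at most $\lambda^3D$. All other contributing terms have two distinct indices, each occurring at least twice. Expand each $h_i$ as $a_ia_i^\top-n^{-1}\Id$. It remains to bound a fixed number of quantities
\[
n^{2-u}\,\E\big[e_ie_{i'}|a_1|^{2s}|a_2|^{2t}\chi^l\big],\qquad s+t+l+u=4 .
\]
Here $i,i'\in\{1,2\}$ are the indices of the two factors $w$, the integer $u$ counts the factors $n^{-1}\Id$, and $l$ counts the changes of index along the remaining factors. There are three cases.
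\begin{itemize}
\item If $l\ge2$, the absolute value is at most $\lambda^2n^2\E\chi^2=\lambda^2D$.
\item If $l=1$, then $i\ne i'$ and the quantity equals $n^{-u}m_s\cdot m_t$. By (\ref{ms}), its absolute value is at most $\lambda^2D$.
\item If $l=0$, one of the two indices has disappeared, which forces $u\ge2$. The absolute value is at most $\lambda^{u-2+s+t}=\lambda^2$.
\end{itemize}

\emph{The mean of $T_4=|U_2|^2$.} Split $U_2=\sum_{i,j,l}h_ih_jw_l$ according to the coincidences among the indices. It suffices to bound the second moment of each piece.

For three distinct indices, two terms are orthogonal unless they use the same set of indices. By (\ref{hfacts}), this piece has second moment at most $6n^3\E|h_1h_2w_3|^2\le6\lambda^2D$. For three equal indices, the second moment is at most $|m_2-2m_1/n|^2+\lambda^4D\lesssim\lambda^3D$.

The other three pieces have the form $\sum_{i\ne j}f(\xi_i,\xi_j)$, where $f(\xi_1,\xi_2)$ is $h_1^2w_2$, $h_2h_1w_1$ or $h_1h_2w_1$. Each kernel is centered in $\xi_2$. Let $\bar f=\E[f\mid\xi_2]$. Then $f-\bar f$ is centered in each variable, so
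\[
\E\Big|\sum_{i\ne j}f(\xi_i,\xi_j)\Big|^2\le n\E|n\bar f|^2+2n^2\E|f|^2 .
\]
In all three cases $n^2\E|f|^2\le\lambda^3D$, by (\ref{hfacts}). The respective values of $n\bar f$ are
\[
(n\E h_1^2)w_2,\qquad h_2m,\qquad n\E[(a_1^\top h_2a_1)w_1\mid\xi_2].
\]
By (\ref{cs}), the last one has squared norm at most $\lambda\tr h_2^2$. Using (\ref{hfacts}) and (\ref{ms}), we obtain $n\E|n\bar f|^2\le\lambda^2D$ in each case.
\end{proof}

\begin{lemma}\label{fluct}
(a) Let $\Gamma$ be a deterministic symmetric matrix with $\|\Gamma\|_\op\le1$, and let $F=W_J^\top\Gamma W_J$. Then $\|F-\E F\|_q\lesssim\sqrt{qD}+q$. Moreover, $\|Z\|_q\lesssim\sqrt q\,\lambda^{3/2}D$.

(b) If $F$ is $T_1$, $T_2$ or $T_3-Z$, then $\|F-\E F\|_q\lesssim\sqrt q\,r$.

(c) $\|T_4\|_q\lesssim\sqrt q\,r+\lambda^2qD$.
\end{lemma}

\begin{proof}
We use (T1), (\ref{incr}), (\ref{sums}) and Lemmas \ref{gram} and \ref{vectors} throughout.

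(a) We have $|F^{(i)}-F|\le2|\delta_i\cdot\Gamma W_J|+\eta_i^2$. This gives the bound $\sqrt q(\sqrt{D+q}+r)\lesssim\sqrt{qD}+q$, since $\lambda q\lesssim1$. Next, $|Z^{(i)}-Z|\le[m]_i^2\le2\sqrt\lambda\,|m|\,[m]_i$, and $|m|^2\le\lambda D$.

(b) For $1\le j\le4$, expand $T_j^{(i)}=(W+\delta_i)^\top(H+\Delta_i)^j(W+\delta_i)$. We obtain
\begin{equation}\label{words}
T_j^{(i)}-T_j=2\delta_i\cdot U_j+\sum_{l+l'=j-1}U_l^\top\Delta_iU_{l'}+\rho_{ij},
\end{equation}
where $\rho_{ij}$ collects the products with at least two factors among $\delta_i$ and $\Delta_i$. Cut such a product just after the first of these factors and just before the last. It becomes $y^\top By'$, where $\|B\|_\op\le N^4$ and each of $y,y'$ is $\delta_i$ or some $\Delta_iU_l$. Therefore
\begin{equation}\label{rho}
|\rho_{ij}|\lesssim N^4\Big(\eta_i^2+\sqrt\lambda\,\eta_i\sum_{l<j}[U_l]_i+\lambda\sum_{l+l'\le j-2}[U_l]_i[U_{l'}]_i\Big).
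\end{equation}

Call a random sequence indexed by $i$ \emph{small} if its $\ell_2$ norm has $L_q$ norm $\lesssim r$ for every admissible $q$. Multiplication by a fixed power of $N$ preserves smallness. Recall that $U_0=W$, that $|U_l|\le N^l|W|$, and that $|U_l|\le N^{l-1}|U_1|$ for $l\ge1$. By Lemma \ref{vectors}(a) and (b), the sequences
\[
\eta_i^2,\qquad [W]_i^2,\qquad \sqrt\lambda\,\eta_i[U_l]_i\ \ (0\le l\le3),\qquad \delta_i\cdot U_l\ \ (1\le l\le4)
\]
are small. Bounding the first factor by its maximum and using Lemma \ref{vectors}(c), we see that
\[
[W]_i[U_l]_i,\qquad [V]_i[U_l]_i\ \ (1\le l\le3),\qquad [V]_i[m]_i
\]
are small too.

For $j=1,2$, these sequences account for every term of (\ref{words}) and (\ref{rho}). For $j=3$, they account for every term except $U_1^\top\Delta_iU_1$. Subtracting the increment of $Z$ turns that term into
\[
U_1^\top\Delta_iU_1-m^\top\Delta_im=V^\top\Delta_i(U_1+m),
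\]
which is small. Now (T1) proves (b).

(c) For $j=4$, the terms not yet accounted for are bounded by a constant times $N^4[U_1]_i([U_2]_i+\lambda[U_1]_i)$. In the first factor use $[U_1]_i\le[V]_i+2\lambda\sqrt D$. The part containing $[V]_i$ is small. Since $\|U_2\|_{2q}=\|T_4\|_q^{1/2}$, inequality (T1) and Lemma \ref{means} give
\[
\|T_4\|_q\lesssim\lambda^2D+\sqrt q\,r+\lambda\sqrt{qD}\,\big(\|T_4\|_q^{1/2}+\lambda r\big).
\]
We have $r\lesssim\sqrt{qD}$, and $\|T_4\|_q$ is finite because $T_4\le N^4Q$. Solving the inequality proves (c).
\end{proof}

\begin{lemma}\label{mart}
(a) $\|Q-\cC-\cM\|_q\lesssim\sqrt q\,r$ and $\|\cV-v^2\|_q\lesssim\sqrt{qD}+q$.

(b) Under the assumptions of Theorem \ref{quantile}, for each fixed $y>0$ and either sign,
\[
\PP(\pm\cM\ge yv\sqrt{\ln n})=n^{-y^2/2+o(1)} .
\]
\end{lemma}

\begin{proof}
(a) The variable $Q-\cM=\sum_i|w_i|^2$ has mean $\cC$ and increments bounded by $\eta_i^2$, so (T1) and Lemma \ref{vectors}(b) apply. Next, $\E\cV=(1-1/n)v^2$ and $v^2/n\le2$. Apply Lemma \ref{fluct}(a) to each term of $\cV$.

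(b) Choose $q$ with $\ln n\ll q\ll\min(D,1/\lambda)$. By part (a), Lemma \ref{vectors}(a) and the inequalities of Doob and Markov, there are a constant $L$ and an event $\Omega'$ of probability at least $1-2\exp(-q)$ on which
\[
\max_j|W_j|\le L\sqrt D,\qquad |\cV-v^2|\le L\sqrt{qD}=o(v^2).
\]
Let $\tilde d_j=d_j\one\{|W_{j-1}|\le L\sqrt D\}$ and $\tilde\cM=\sum_j\tilde d_j$. Then $\tilde\cM=\cM$ on $\Omega'$.

Fix $t\in\R$ and put $\theta=t\sqrt{\ln n}/v$. We have $|\theta\tilde d_j|\le\nu_n|e_j|$, where $\nu_n=O(\sqrt{\lambda\ln n})\to0$. Let $\E_{j-1}$ denote expectation given $\xi_1,\dots,\xi_{j-1}$. By (\textbf{A1}), uniformly in $j$ and in the sample,
\[
\E_{j-1}(\theta\tilde d_j)^2=O\Big(\frac{\ln n}n\Big),\qquad \E_{j-1}\big[|\theta\tilde d_j|^3\exp|\theta\tilde d_j|\big]=O\Big(\nu_n\frac{\ln n}n\Big).
\]
Taylor's formula then gives, again uniformly,
\[
\Psi:=\sum_j\ln\E_{j-1}\exp(\theta\tilde d_j)=\frac{\theta^2}2\sum_j\E_{j-1}\tilde d_j^2+o(\ln n).
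\]
Thus $0\le\Psi\le O(\ln n)$ everywhere, and $\Psi=(t^2/2+o(1))\ln n$ on $\Omega'$. Also $\E\exp(\theta\tilde\cM-\Psi)=1$.

The same facts for $2t$ give $\E\exp(2\theta\tilde\cM)\le n^{O(1)}$. By the Cauchy--Schwarz inequality,
\[
\E[\exp(\theta\tilde\cM)\one_{\Omega'^c}]\le n^{O(1)}\exp(-q/2)\to0 .
\]
As $\Psi\ge0$, it follows that $\E[\exp(\theta\tilde\cM-\Psi)\one_{\Omega'}]\to1$. Hence $\E\exp(\theta\tilde\cM)=n^{t^2/2+o(1)}$. Now (T5) proves the claim for $\tilde\cM$. It passes to $\cM$, because $\exp(-q)$ is smaller than every power of $n$.
\end{proof}

\subsection{Probabilistic tools}\label{tools}

Below, $L$ is an absolute constant and $q\ge2$.

\medskip\noindent\textbf{(T1) Moment form of the Efron--Stein inequality} (\cite[Theorem 2]{BBLM} and Jensen's inequality). Let $F$ be an integrable function of independent variables, and let $F^{(i)}$ be obtained by replacing the $i$th variable with an independent copy. Then
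\[
\|F-\E F\|_q\le L\sqrt q\,\Big\|\Big(\sum_i(F^{(i)}-F)^2\Big)^{1/2}\Big\|_q .
\]

\noindent\textbf{(T2) Matrix tail bounds} \cite[Theorems 3.6 and 1.4]{Tropp}. Let $S_i$ be independent symmetric $D\times D$ random matrices. If $\theta>0$ and $\E\exp(\theta S_i)\preceq\exp(c_i)\Id$, then the largest eigenvalue of $\sum_iS_i$ is at least $t$ with probability at most $D\exp(\sum_ic_i-\theta t)$. If instead $\E S_i=0$, $\|S_i\|_\op\le\lambda$ and $\|\sum_i\E S_i^2\|_\op\le\lambda$, then for $t>0$,
\[
\PP\Big(\Big\|\sum_iS_i\Big\|_\op\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\lambda(1+t/3)}\Big).
\]

\noindent\textbf{(T3) Symmetrization and Gaussian comparison} \cite[Lemmas 6.3 and 4.6, Section 3.1]{LT}. Inserting independent signs in a sum of independent centered vectors changes the $L_q$ norm of its norm by a factor of at most $2$. If the $\zeta_i$ are independent and symmetric with $\PP(|\zeta_i|>t)\le2\exp(-t^2)$, and the $\gamma_i$ are independent standard Gaussian variables, then for vectors $x_i$ in a normed space $E$,
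\[
\Big\|\,\Big|\sum_i\zeta_ix_i\Big|_E\Big\|_q\le L\,\Big\|\,\Big|\sum_i\gamma_ix_i\Big|_E\Big\|_q\le L^2\Big(\E\Big|\sum_i\gamma_ix_i\Big|_E+\sqrt q\sup_{|u|\le1}\Big|\sum_iu_ix_i\Big|_E\Big).
\]

\noindent\textbf{(T4) Martingale central limit theorem} \cite[Corollary 3.1 and the remarks after it]{HH}. Consider an array of martingale differences. If in each row the sum of the conditional variances tends to $1$ in probability, and the sum of the fourth moments tends to $0$, then the row sums converge in distribution to $\mathcal N(0,1)$.

\medskip\noindent\textbf{(T5) G\"artner--Ellis theorem} \cite[Theorem 2.3.6]{DZ}. If $\E\exp(tF_n\ln n)=n^{t^2/2+o(1)}$ for every $t\in\R$, then $\PP(\pm F_n\ge y)=n^{-y^2/2+o(1)}$ for every $y>0$.

\end{document}
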